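# Heisenberg-Limited Calibration of Drifting Gates through Algebraic Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gate calibration must amplify one parameter while the others drift. We determine when this amplification can reach the Heisenberg limit. The gate is any real-analytic family of finite-dimensional unitaries. Its nuisance parameters are constant on known blocks of $L$ uses and change arbitrarily between blocks, and controls and ancillas are ideal. Suppose that the matrix entries obey a polynomial relation that moves with the target parameter and holds for all values of the nuisance. Then a fixed finite $L$ gives error $O(1/N)$ from $N$ uses near every generic operating point. If there is no such relation, no finite $L$ permits even consistent estimation. For two-level gates whose lowest relation has degree $\ell\ge2$, the error has a floor for $L<\ell/2$, scales locally as $N^{-1/2}$ for $\ell/2\le L<\ell$, and scales locally as $1/N$ for $L\ge\ell$. A swap angle bounded away from $0$ and $\pi/2$ needs exactly two identical uses, however its phases drift. In contrast, an exchange coupling probed by a fixed short pulse with drifting detuning has an error floor $\exp(-\Theta(L^2\log L))$. The block length that it needs for error $N^{-1+o(1)}$ has order $\sqrt{\log N/\log\log N}$.

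## 1 Introduction

Coherent repetition of a gate allows a parameter to be estimated with error $1/N$ from $N$ uses, the Heisenberg limit [3, 4]. Incoherent repetition gives $N^{-1/2}$, the standard quantum limit (SQL). Coherent schemes usually require the whole gate to stay the same throughout a long circuit. In hardware, some parameters are stable and others are not.

Dong, Gross and Niu [1, 2] addressed this problem for the swap angle of the fermionic simulation gate (FsimGate), whose single-qubit phase drifts. They used quantum signal processing to separate the two parameters in Fourier space. Their Fourier estimator of the swap angle is optimal for their circuits at low depth, where its variance is about $1/(2N)$ in terms of the total number of gate uses. They left open what is optimal over all circuits, and what is optimal under time-dependent error.

Behind these questions is a more general one. Which parameters of a gate can be separated from the drifting ones without losing coherence, and how long must the gate stay stable to allow it? We answer this question for drift that is constant over short blocks and otherwise arbitrary. The answer depends on the polynomial equations satisfied by the gate.

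### 1.1 Main results

Let $U:\mathcal I\times\mathcal M\to \mathrm{SU}(D)$ be real-analytic, where $\mathcal I$ is an open interval and $\mathcal M$ is a connected real-analytic manifold. In $U(\theta,\lambda)$, the target is $\theta$ and the nuisance is $\lambda$. A *box* is a set $\Theta\times\Lambda$, where $\Theta\subset\mathcal I$ is a compact interval, $\Lambda\subset\mathcal M$ is compact, and both have nonempty interior.

**Problem 1 (Calibration under block drift).** A gate is used $N=nL$ times, in $n$ consecutive blocks of length $L$. Every use in block $b$ applies $U(\theta,\lambda_b)$, where $\theta\in\Theta$ and $\lambda_1,\dots,\lambda_n\in\Lambda$ are unknown. A protocol knows the block boundaries. It may use noiseless ancillas and arbitrary operations between uses, but has no inverse or controlled version of the gate. Determine

$$
\mathcal R_{N,L}=\inf_{\text{protocols}}\ \sup_{\theta,\lambda_1,\dots,\lambda_n}\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}.
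$$

Let $\mathcal P_L$ be the space of complex polynomials that are homogeneous of degree $L$ in the entries of $U$. Let $\mathcal F_L$ be the space of real-valued polynomials that are homogeneous of degree $L$ in $U$ and of degree $L$ in $\overline U$. Both are regarded as spaces of functions on $\mathrm{SU}(D)$.

**Definition 2 (Algebraic parameter).** A *relation* in $\mathcal P_L$ or $\mathcal F_L$ is an analytic family $(p_\tau)_{\tau\in\mathcal I}$ in that space such that

$$
p_\theta(U(\theta,\lambda))\equiv0,\qquad \partial_\theta\,p_\tau(U(\theta,\lambda))\big|_{\tau=\theta}\not\equiv0 .
$$

The second function is the *slope* of the relation. Let $\ell$ and $k$ be the least $L$ for which $\mathcal P_L$ and $\mathcal F_L$, respectively, contain a relation, with value $\infty$ if there is none. We call $\theta$ *algebraic* if $\ell<\infty$ and *transcendental* otherwise.

We say that a bound holds *locally* if it holds on all sufficiently small boxes around each point outside the zero set of some nonzero analytic function. The size of these boxes does not depend on $N$. Unless stated otherwise, constants may depend on the family, the box and $L$, but not on $N$.

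**Theorem 3 (Classification).** There is a threshold $L_\star$ with

$$
k\le \ell\le L_\star\le Dk \tag{1}
$$

and with the following properties.

1. If $L<k$, then $\inf_N\mathcal R_{N,L}>0$ on every box.
2. If $L<L_\star$, then $\mathcal R_{N,L}\ge cN^{-1/2}$ on every box. This lower bound persists when the $\lambda_b$ are drawn independently from any known law on $\Lambda$ whose support has nonempty interior. The constant then depends on the law.
3. If $k\le L<L_\star$, then $\mathcal R_{N,L}\asymp N^{-1/2}$ locally.
4. If $L\ge L_\star$, then $\mathcal R_{N,L}\asymp N^{-1}$ locally.

The three numbers in (1) are therefore all finite or all infinite. This gives an all-or-nothing law.

**Corollary 4.** The Heisenberg limit is attainable locally for some finite block length if and only if $\theta$ is algebraic. If $\theta$ can be estimated consistently on some box with blocks of length $L$, then it can be estimated locally at the Heisenberg limit with blocks of length $DL$.

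For two-level gates, a single degree fixes both thresholds.

**Theorem 5 (Two-level gates).** Let $D=2$ and $\ell<\infty$. Then $k=\lceil\ell/2\rceil$. If $\ell\ge2$, then $L_\star=\ell$. If $\ell=1$, then $L_\star\le2$.

Thus, for $\ell\ge2$, the phase diagram is as follows.

| Block length | $L<\ell/2$ | $\ell/2\le L<\ell$ | $L\ge\ell$ |
|---|---|---|---|
| Optimal error | positive floor | $N^{-1/2}$ locally | $N^{-1}$ locally |

In the first two examples below, the nuisance ranges over all its possible values. We call a protocol *block-parallel* if it applies the $L$ uses of each block simultaneously. It may still be adaptive between blocks.

**Corollary 6 (Examples).**

(a) Let the gate be any element of $\mathrm{SU}(D)$ with $|U_{00}|=\cos\theta$, and let $\Theta\subset(0,\pi/2)$. Then $\mathcal R_{N,L}\asymp N^{-1/2}$ for $L<D$, and $\mathcal R_{N,L}\asymp N^{-1}$ for $L\ge D$.

(b) The case $D=2$ is the swap angle of the FsimGate with both phases $\varphi,\chi$ drifting. Here $L=2$ suffices for the Heisenberg limit, whereas block-parallel protocols have error at least $cN^{-1/2}$ for every fixed $L$.

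(c) Let the target be the combination $\varphi+\alpha\chi$ of FsimGate phases, with $\alpha>0$ and with $\chi$ and the swap angle drifting. If $\alpha=u/v$ in lowest terms, then $L_\star=\ell=u+v$. If $\alpha$ is irrational, the target is transcendental.

A swap is physically generated by an exchange coupling. Although the swap angle is algebraic, the coupling is not, and we determine how much this costs.

**Theorem 7 (Exchange coupling).** Let $U(\theta,\lambda)=e^{-i(\theta X+\lambda Z)}$, $\Theta=[\theta_1,\theta_2]$ and $\Lambda=[-\Delta,\Delta]$. Assume $0<\theta_1<\theta_2\le2\theta_1$, $\Delta>0$ and $\theta_2^2+\Delta^2\le1$. Then $\theta$ is transcendental. With constants depending only on the box, every $L\ge2$ satisfies

$$
c\max\{N^{-1},e^{-CL^2\log L}\}\le\mathcal R_{N,L}\le e^{CL}N^{-1}+Ce^{-cL^2\log L}. \tag{2}
$$

Consequently, there are $c',C'>0$ such that, as $N\to\infty$,

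- $\mathcal R_{N,L}=N^{-1+o(1)}$ if $L\ge C'\sqrt{\log N/\log\log N}$;
- $\mathcal R_{N,L}\ge N^{-1/2}$ if $2\le L\le c'\sqrt{\log N/\log\log N}$.

The protocols never estimate the nuisance. The first uses in a block store the current gate in a quantum register. This register steers the input of the last use, after which everything except one probe qubit is discarded. A polynomial identity ensures that the discarded registers carry no information about the probe when the trial value of $\theta$ is correct.

### 1.2 Background and related works

For independent uses of a known noisy channel family, Heisenberg scaling is decided by the Hamiltonian-not-in-Kraus-span condition [6], the discrete counterpart of the criterion in [5]. In that setting adaptive protocols have no asymptotic advantage over parallel ones [7]. Corollary 6(b) shows that they can have a quadratic advantage once the same random error acts twice in a row.

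For correlated noise, Kurdziałek, Albarelli and Demkowicz-Dobrzański [8] give computable upper bounds on the Fisher information, and Mann et al. [9] give sufficient conditions for Heisenberg scaling in hidden Markov models. Necessary and sufficient conditions with unknown noise or nuisance parameters were recently obtained in [10, 11]. There the unknown parameters keep their values throughout the experiment, so the criteria involve only first derivatives. Under drift they cannot be refined over time, and we find that the criterion involves polynomial relations instead. On the experimental side, dynamical decoupling has been used to suppress phase drift in FsimGate characterization [20].

The closest problem that we know is the non-identical mean estimation of Hu et al. [12]. They obtain a nearly quadratic speedup when each oracle, with its inverse and controlled versions, may be used $O(\log(1/\epsilon))$ times at accuracy $\epsilon$. They also prove lower bounds for few repetitions, under restrictions on the workspace or for small means. For a fixed dimension and a probability bounded away from $0$ and $1$, Corollary 6(a) removes the logarithm and gives the exact number of forward uses required. Exact unitary inversion [13] offers another way to uncompute a nuisance inside a block, but it spends four uses on each qubit inversion.

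We borrow several techniques. Our circuit is a quantum comb [15], and it obtains $\overline U$ from $D-1$ copies of $U$ through antisymmetry, as in [14]. The SQL bound adapts the purification method of [8, 16, 17]. The estimator is a variant of robust phase estimation [4]. Theorem 7 uses Hermite's integral for Padé approximation of the exponential function [19], together with an interval version of an estimate of Coman and Poletsky [18].

### 1.3 Discussion and open questions

The results concern optimal rates under ideal control. They require known block boundaries and a probe qubit that stays coherent across blocks. We have not optimized the constants, and those for the swap angle deteriorate as $\theta\to0$. We therefore claim no advantage over [1, 2] at their experimental parameters. Exact constancy within a block is not essential: Section 4 shows that variations of size $\delta$ add $O(\delta)$ to the Heisenberg-limited error.

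For $D>2$, Section 2.3 characterizes $L_\star$ by linear algebra, and Corollary 6(a) attains the upper bound in (1). A formula for $L_\star$ in terms of degrees alone remains open. So do the leading constant of $L^2\log L$ in (2) and a classification for dissipative gates.

## 2 Preliminaries

### 2.1 Fermionic simulation gate

As in [1], we model the FsimGate by its action on the single-excitation subspace. With swap angle $\vartheta$, this action is

$$
U_{\rm Fsim}(\vartheta,\varphi,\chi)=\begin{pmatrix}e^{-i\varphi}\cos\vartheta&-ie^{i\chi}\sin\vartheta\\-ie^{-i\chi}\sin\vartheta&e^{i\varphi}\cos\vartheta\end{pmatrix}. \tag{3}
$$

On $\mathrm{SU}(2)$ the entries of $\overline U$ are linear in those of $U$. Hence, for $D=2$, the space $\mathcal P_L$ is closed under conjugation, and $\mathcal F_j$ consists of the real elements of $\mathcal P_{2j}$.

### 2.2 Notation

Write $S_\theta=\{U(\theta,\lambda):\lambda\in\mathcal M\}$. The normalized Choi vector of $U$ is $|U\rangle=D^{-1/2}\sum_jU|j\rangle\otimes|j\rangle$, and $\Psi(U)=|U\rangle^{\otimes L}$. The elements of $\mathcal P_L$ are the linear functionals of $\Psi(U)$. The elements of $\mathcal F_L$ are the expectations of Hermitian operators in $\Psi(U)$, and they include the constants.

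For two gates $U,V$ we always write

$$
W=U^\dagger V=w\,\mathbb 1+W_0,\qquad \operatorname{tr}W_0=0 .
$$

We use repeatedly that an analytic function on a connected manifold vanishes identically if it vanishes on a nonempty open set.

### 2.3 Kernels and certificates

Let $\mathcal J_L$ be the space of functions

$$
\kappa(U,V)=\sum_a m_a(U,V)\operatorname{tr}(\sigma_aU^\dagger V),
$$

where each $\sigma_a$ is traceless and each $m_a$ is homogeneous of degree $L-1$ in $\overline U$ and of degree $L-1$ in $V$. Equivalently, $\kappa$ has bidegree $(L,L)$ and lies in the ideal generated by the entries of $W_0$.

Split the space of $\Psi$ into the first $L-1$ Choi pairs, called $F$, and the last pair $AR$, where the gate acts on $A$. Call an operator $H$ *admissible* if it acts only on $FR$ and $\operatorname{tr}_RH=0$. Since $\langle U|(\mathbb 1\otimes\sigma^\top)|V\rangle=\operatorname{tr}(\sigma U^\dagger V)/D$, the space $\mathcal J_L$ consists exactly of the kernels

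$$
\kappa(U,V)=\langle\Psi(U)|H|\Psi(V)\rangle,\qquad H\text{ admissible}.
$$

It is closed under $\kappa(U,V)\mapsto\overline{\kappa(V,U)}$. Kernels fixed by this map are called Hermitian. For these, $H$ can be chosen Hermitian and linear in $\kappa$.

The *slope* of a kernel at $(\theta,\lambda)$ is

$$
-i\,\partial_{\theta'}\kappa\big(U(\theta,\lambda),U(\theta',\lambda)\big)\big|_{\theta'=\theta}.
$$

It is real for Hermitian $\kappa\in\mathcal J_L$, because $\kappa(U,U)=0$.

**Definition 8.** A *certificate* of length $L$ is an analytic family of Hermitian kernels $\kappa_\tau\in\mathcal J_L$ such that $\kappa_\tau$ vanishes on $S_\tau\times S_\tau$, and the slope $s(\tau,\lambda)$ of $\kappa_\tau$ at $(\tau,\lambda)$ is not identically zero. We define $L_\star$ as the least length of a certificate, or $\infty$ if there is none.

The following lemma describes what happens when no relation or certificate exists.

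**Lemma 9.** Let $(c_\mu(\theta))_\mu$ and $(s_\lambda(\theta))_\lambda$ be families of linear functionals on a finite-dimensional real space $E$, each analytic in $\theta\in\mathcal I$. The rank of $(c_\mu(\theta))_\mu$ is maximal outside a discrete set, and at least one of the following holds.

1. Some analytic $e:\mathcal I\to E$ has $c_\mu(\theta)e(\theta)\equiv0$ for all $\mu$, and $s_\lambda(\theta)e(\theta)\not\equiv0$ for some $\lambda$.
2. Wherever the rank is maximal, every $s_\lambda(\theta)$ lies in the span of the $c_\mu(\theta)$.

*Proof.* Let $h$ be the maximal rank. It is attained wherever a certain nonzero analytic minor does not vanish. Suppose that the second statement fails at $\theta_0$. Choose $h$ rows $c_\mu$, a last row $s_\lambda$, and $h+1$ columns whose minor is nonzero at $\theta_0$. Let $e(\theta)$ be the vector of cofactors of the last row, extended by zeros. Then $s_\lambda(\theta)e(\theta)$ is that minor. Each $c_\mu(\theta)e(\theta)$ is an $(h+1)$-minor of a matrix of rank at most $h$, so it vanishes. ∎

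## 3 Analytical structure of one block

### 3.1 The feed-forward circuit

We say that a circuit *has multiplier* $z$ if its effect on a probe qubit is to preserve populations and multiply the density-matrix entry $\rho_{10}$ by $z$.

**Lemma 10.** Let $B$ be an operator on $FAR$ with $\|B\|\le1/2$ whose Hermitian part $H=(B+B^\dagger)/2$ is admissible. There is a circuit with $L$ uses of $U$ and multiplier

$$
z=1+i\operatorname{Im}\langle\Psi|B|\Psi\rangle-\|B\Psi\|^2,\qquad\Psi=\Psi(U). \tag{4}
$$

*Proof.* Associate the signs $+$ and $-$ with the probe states $|1\rangle$ and $|0\rangle$. Use the gate $L-1$ times to prepare $|U\rangle^{\otimes(L-1)}$ in $F$. Controlled on the probe, apply

$$
\phi\mapsto(\mathbb 1\pm H)^{1/2}\big(\phi\otimes|\mathbb 1\rangle_{AR}\big).
$$

These maps are isometries because $\operatorname{tr}_RH=0$. Apply the last use of the gate to $A$. It commutes with $H$, so the two branches now hold $(\mathbb 1\pm H)^{1/2}\Psi$.

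Define maps into two copies of $FAR$ by

$$
A_\pm\psi=\tfrac1{\sqrt2}\big((\mathbb 1\pm B)\psi,\ (\mathbb 1-B^\dagger B)^{1/2}\psi\big).
$$

Direct multiplication gives

$$
A_\pm^\dagger A_\pm=\mathbb 1\pm H,\qquad A_-^\dagger A_+=\mathbb 1+\tfrac12(B-B^\dagger)-B^\dagger B .
$$

Controlled on the probe, apply the isometries $A_\pm(\mathbb 1\pm H)^{-1/2}$, and discard everything except the probe. The multiplier is $\langle A_-\Psi|A_+\Psi\rangle$, which equals (4). ∎

We obtain $B$ by completion. Let $H$ be Hermitian and admissible, let $P$ be an orthogonal projector, and let $B_0=PB_0P$ have Hermitian part $PHP$. Then

$$
B=B_0+2PHP^\perp+P^\perp HP^\perp \tag{5}
$$

has Hermitian part $H$ and satisfies $BP=B_0$.

### 3.2 From polynomials to kernels

**Lemma 11.** If $f\in\mathcal F_j$, then $f(V)-f(U)\in\mathcal J_{Dj}$.

*Proof.* Put $\pi(U)=U^{\otimes j}$. The function $f$ is a linear combination of monomials of the form $\operatorname{tr}(\pi(U)^\dagger E\,\pi(U)E')$, with matrix units $E,E'$. Consider one such monomial, and let $M=\pi(U)^\dagger E\,\pi(V)$. Then

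$$
\pi(U)^\dagger E\,\pi(U)=M\pi(W)^{-1},\qquad \pi(V)^\dagger E\,\pi(V)=\pi(W)^{-1}M .
$$

Since $\det W=1$, the inverse of $W$ is its adjugate. The monomial therefore contributes

$$
\operatorname{tr}\big([(\operatorname{adj}W)^{\otimes j},M]\,E'\big) \tag{6}
$$

to $f(V)-f(U)$. This expression has degree $(D-1)j+j=Dj$ in each of $\overline U$ and $V$. Substitute $W=w\mathbb 1+W_0$ and expand. The only term without a factor from $W_0$ is the commutator of a scalar with $M$, which is zero. ∎

**Proof of (1).** Let $p_\tau\in\mathcal P_L$ be a relation. Choose $q\in\mathcal P_L$ such that $\overline q$ times the slope has nonzero real part somewhere. Then $\operatorname{Re}(\overline q\,p_\tau)$ is a relation in $\mathcal F_L$. Hence $k\le\ell$.

If $\kappa_\tau$ is a certificate with $s(\cdot,\lambda_0)\not\equiv0$, then $V\mapsto\kappa_\tau(U(\tau,\lambda_0),V)$ is a relation in $\mathcal P_L$. Hence $\ell\le L_\star$.

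If $f_\tau\in\mathcal F_k$ is a relation, Lemma 11 shows that $i(f_\tau(V)-f_\tau(U))$ is a certificate of length $Dk$. Hence $L_\star\le Dk$. ∎

**Proof of Theorem 5.** A relation in $\mathcal F_k$ lies in $\mathcal P_{2k}$, so $\ell\le2k$. Conversely, taking a real or imaginary part gives a real relation $p_\tau\in\mathcal P_\ell$. Choose a real linear form $q$ that does not vanish identically on the family. Then $p_\tau$ for even $\ell$, or $qp_\tau$ for odd $\ell$, is a relation in $\mathcal F_{\lceil\ell/2\rceil}$. Thus $k=\lceil\ell/2\rceil$, and (1) settles the cases of even $\ell$ and of $\ell=1$.

Let $\ell=2j+1\ge3$. We claim that

$$
i\big(q(U)p_\tau(V)-p_\tau(U)q(V)\big)
$$

is a certificate of length $\ell$. It is Hermitian, it vanishes on $S_\tau\times S_\tau$, and its slope is $q$ times the slope of $p_\tau$. It remains to show that it lies in $\mathcal J_\ell$.

By linearity, we may replace $p_\tau$ by $q'f$, where $q'$ is real and linear and $f\in\mathcal F_j$. Dropping the factor $i$, the kernel becomes

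$$
q(U)q'(V)\big(f(V)-f(U)\big)+f(U)\big(q(U)q'(V)-q'(U)q(V)\big).
$$

The first term lies in $\mathcal J_{2j+1}$ by Lemma 11. The last bracket is a bilinear form $m(U^\dagger,V)$ that vanishes for $U=V$. Since $U^\dagger=w\operatorname{adj}V+W_0\operatorname{adj}V$, it equals $m(W_0\operatorname{adj}V,V)$. This has bidegree $(1,3)$ and lies in the ideal generated by $W_0$. Multiplying by $f(U)$ and by $(\det V)^{j-1}=1$ gives bidegree $(2j+1,2j+1)$. ∎

### 3.3 Exact removal of the nuisance

The next result transfers any polynomial of the gate to the probe, with no remaining dependence on the gate's other parameters.

**Proposition 12.** Let $f\in\mathcal F_j$. There is $\omega>0$ such that, for all sufficiently small $\epsilon>0$, a circuit with $Dj$ uses of $U$ has multiplier

$$
z=1+i\epsilon f(U)-\epsilon^2\omega f(U)^2. \tag{7}
$$

If the absolute values of the coefficients of $f$ sum to at most $C_0^j$, then $\omega\le C^j$ and every $\epsilon\le C^{-j}$ is allowed. Here $C$ depends only on $C_0$ and $D$.

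*Proof.* Let $L=Dj$, and let $P$ project onto the span of $\{\Psi(U):U\in\mathrm{SU}(D)\}$. Replacing $U^\dagger$ by $\operatorname{adj}U$ shows that $f\in\mathcal P_L$. Also $1=(\det U)^j\in\mathcal P_L$. Hence there are vectors $p,q$ in the range of $P$ with

$$
\langle p|\Psi(U)\rangle=f(U),\qquad\langle q|\Psi(U)\rangle=1 .
$$

The Hermitian part of $B_0=i|q\rangle\langle p|$ has kernel $\frac i2(f(V)-f(U))$. By Lemma 11 it equals $PHP$ for a Hermitian admissible $H$. The completion (5) satisfies $B\Psi(U)=if(U)\,q$. Applying Lemma 10 to $\epsilon B$ gives (7) with $\omega=\|q\|^2$.

Expanding the determinants, adjugates and tensor powers in (6) and above multiplies the sum of absolute coefficients by at most $C^j$. Each monomial is represented by a vector or operator of norm at most $C^j$. This proves the quantitative statement. ∎

## 4 Robust estimator against drift

The response of a block can depend on $\lambda_b$, so the estimator uses only its sign. After a linear rescaling of $\theta$, assume $|\Theta|\le1/2$.

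> **Algorithm 1: Interval refinement with $J$ stages**
>
> Start with the interval $\Theta$. For $j=0,\dots,J-1$:
>
> 1. Let $\tau$ be the midpoint of the current interval.
> 2. Test the sign of $\theta-\tau$ on fresh blocks $O(J-j)$ times, and take the majority.
> 3. Remove the lowest quarter of the interval if the answer is positive, and the highest quarter otherwise.
>
> Output the final midpoint.

**Proposition 13.** Let $0<\gamma\le1$ and $\beta\ge0$. Suppose that real numbers $g=g_\tau(\theta,\lambda)$, defined for $\tau,\theta\in\Theta$ and $\lambda\in\Lambda$, satisfy

$$
g/(\theta-\tau)\ge\gamma\quad\text{whenever }|\theta-\tau|>\beta .
$$

(a) If for each $\tau$ one block can produce a $\pm1$ outcome with mean $g$, then $\mathcal R_{N,L}\le C(\gamma^{-1}n^{-1/2}+\beta)$.

(b) Suppose that for each $\tau$ one block can implement a multiplier $1+ig-e$ with $e\ge0$ and $\max\{|g|,\sqrt e\}\le|\theta-\tau|+\beta$. Then $\mathcal R_{N,L}\le C(\gamma^{-2}n^{-1}+\beta)$.

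The constant $C$ is absolute.

*Proof.* Consider a stage whose interval contains $\theta$ and has length $d>4\beta$. Either answer retains $\theta$ if $|\theta-\tau|\le d/4$. We therefore need a test that is correct with probability $2/3$ when $d/4<|\theta-\tau|\le d/2$. In case (a), averaging $O((\gamma d)^{-2})$ outcomes gives such a test.

In case (b), prepare the probe in $|+\rangle$, run $t=\lfloor1/(2d)\rfloor\ge1/(4d)$ blocks, and measure $Y$. The mean is $\operatorname{Im}\prod_bz_b$. Each $z_b$ has real part in $[1-d^2,1]$. Its argument has the sign of $\theta-\tau$ and has magnitude between $\gamma d/8$ and $4d/3$. The product thus has modulus at least $3/4$, and its argument has the correct sign and magnitude in $[\gamma/32,2/3]$. Averaging $O(\gamma^{-2})$ runs gives a test using $O(\gamma^{-2}d^{-1})$ blocks.

Let $d_j=(3/4)^j|\Theta|$. For any fixed drift sequence, the repetitions within a stage are independent. Majority voting therefore makes the probability of first losing $\theta$ at stage $j$ at most $4^{-(J-j)}$. In that event the final error is at most $d_j$. The mean squared error is consequently at most

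$$
d_J^2+\sum_{j<J}4^{-(J-j)}d_j^2=O(d_J^2).
$$

The total number of blocks is $O((\gamma d_J)^{-2})$ in case (a) and $O(\gamma^{-2}d_J^{-1})$ in case (b). Choose the largest $J$ for which this fits the budget and every stage has length greater than $4\beta$. ∎

**Proof of the upper bounds in Theorem 3.** Suppose $L\ge k$, and take a relation $f_\tau\in\mathcal F_k$. Near a point of nonzero slope, $f_\tau(U(\theta,\lambda))/(\theta-\tau)$ has a constant sign and is bounded away from zero. A fixed multiple of $f_\tau$ is the mean of a $\pm1$ measurement on $k$ Choi states. Proposition 13(a) gives error $O(N^{-1/2})$.

Now suppose $L\ge L_\star$, and use the first $L_\star$ gates of each block. Take a certificate with operators $H_\tau$, and a point where its slope $s$ is nonzero. Changing sign if necessary, assume $s>0$ there. Let $P$ project onto the span of $\Psi(S_\tau)$. Then $PH_\tau P=0$, so (5) applies with $B_0=0$ and gives $\|B\|\le3\|H_\tau\|$.

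Write $\Psi=\Psi(U(\theta,\lambda))$ and $\Psi_0=\Psi(U(\tau,\lambda))$. We have $B\Psi_0=0$ and $\langle\Psi_0|B=2\langle\Psi_0|H_\tau$. Therefore, uniformly on a compact box,

$$
\|B\Psi\|=O(|\theta-\tau|),\qquad
\operatorname{Im}\langle\Psi|B|\Psi\rangle=2s(\tau,\lambda)(\theta-\tau)+O(|\theta-\tau|^2).
$$

Apply Lemma 10 to a small fixed multiple of $B$. On a sufficiently small box, Proposition 13(b) holds with $\beta=0$ and gives error $O(1/N)$. ∎

Formula (4) also holds for unequal gates, with $\Psi=\bigotimes_t|U_t\rangle$. If every gate in block $b$ is a unitary within $\delta$ of $U(\theta,\lambda_b)$, then $g$ and $\sqrt e$ change by $O(\delta)$. Taking $\beta=O(\delta)$ gives error $O(N^{-1}+\delta)$.

## 5 Lower bounding the performance of any protocol

We purify every protocol, including its measurements and random choices. If the final states for two values of $\theta$ at distance $\eta$ have trace distance at most $1/2$, then the root mean squared error at one of them is at least $\eta/4$.

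With constant $\lambda$, replacing the gates one at a time shows that the final states differ by $O(N\eta)$. Hence $\mathcal R_{N,L}\ge c/N$ whenever $\theta$ is unknown in a box, with $c$ independent of $L$. This completes Theorem 3(4).

### 5.1 The standard quantum limit

During one block, a protocol applies an isometry

$$
\mathsf C(U)=C_L(U\otimes\mathbb 1)C_{L-1}\cdots(U\otimes\mathbb 1)C_0 .
$$

The innermost factor of $\mathsf C(U)^\dagger\mathsf C(V)$ is $W\otimes\mathbb 1$. Its $W_0$ part contributes kernels in $\mathcal J_L$, and its scalar part exposes the next such factor. By induction, all matrix elements of

$$
\mathsf C(U)^\dagger\mathsf C(V)-w^L\mathbb 1 \tag{8}
$$

belong to $\mathcal J_L$.

**Lemma 14.** Consider a class of protocols for which the matrix elements of (8) lie in a fixed finite-dimensional space $\mathcal J$ of polynomial kernels. Let $\theta_0$ be interior to $\Theta$. Suppose that every $\kappa\in\mathcal J$ vanishing on $S_{\theta_0}\times S_{\theta_0}$ has zero slope at $(\theta_0,\lambda)$ for all $\lambda$. If the $\lambda_b$ are independent with a law $\mu$ on $\Lambda$ whose support has nonempty interior, then every protocol in the class has worst-case error at least $cn^{-1/2}$.

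*Proof.* Write $U_\lambda=U(\theta_0,\lambda)$, and consider the linear functional

$$
\mathcal L(\kappa)=\int\partial_\theta\kappa(U_\lambda,U(\theta,\lambda))\big|_{\theta=\theta_0}\,d\mu(\lambda).
$$

If $\kappa(U_{\lambda'},U_\lambda)$ is zero in $L^2(\mu\times\mu)$, analyticity makes it zero on $S_{\theta_0}\times S_{\theta_0}$. Then $\mathcal L(\kappa)=0$ by assumption. Since $\mathcal J$ is finite-dimensional, some $t\in L^2(\mu\times\mu)$ satisfies

$$
\mathcal L(\kappa)=\iint t(\lambda',\lambda)\,\kappa(U_{\lambda'},U_\lambda)\,d\mu(\lambda')\,d\mu(\lambda),\qquad\kappa\in\mathcal J. \tag{9}
$$

Purify the drift in each block with a fresh environment $L^2(\mu)$. The block becomes the isometry $\mathbf C_\theta$ defined by $(\mathbf C_\theta\psi)(\lambda)=\mathsf C(U(\theta,\lambda))\psi$. Equations (8) and (9) give

$$
\mathbf C_{\theta_0}^\dagger\dot{\mathbf C}_{\theta_0}=\mathbf C_{\theta_0}^\dagger(T\otimes\mathbb 1)\mathbf C_{\theta_0}.
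$$

Here $T$ is the integral operator with kernel $t$, plus a scalar that accounts for the term $w^L$. It is bounded and does not depend on the protocol.

The left side is anti-Hermitian because $\mathbf C_\theta$ is an isometry. We may therefore replace $T$ by its anti-Hermitian part. Then $e^{-\eta T}$ is a unitary on the inaccessible environment, and

$$
\mathbf C_{\theta_0}^\dagger(e^{-\eta T}\otimes\mathbb 1)\mathbf C_{\theta_0+\eta}=\mathbb 1+O(\eta^2).
$$

The remainder is uniform over protocols, since the first two derivatives of $\mathbf C_\theta$ are bounded in terms of $L$ and the derivatives of $U$.

Each block thus changes the overlap of the two purifications by $O(\eta^2)$. For $\eta=c/\sqrt n$ with $c$ small, their final trace distance is at most $1/2$. ∎

**Proof of Theorem 3(2).** Apply Lemma 9 to the Hermitian kernels in $\mathcal J_L$. The constraints are the real and imaginary parts of their values on $S_\theta\times S_\theta$, and the functionals $s_\lambda$ are the slopes. As $L<L_\star$, the first alternative is excluded. The second gives the hypothesis of Lemma 14 for Hermitian kernels at some interior $\theta_0$. A general kernel vanishing on $S_{\theta_0}\times S_{\theta_0}$ is a complex combination of two Hermitian kernels with the same property, so the hypothesis holds for all of $\mathcal J_L$. Finally, the worst case over drift sequences is at least the average under $\mu$. ∎

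Together with Section 4, this also proves Theorem 3(3).

### 5.2 The error floor

**Lemma 15.** Let $[\theta_0,\theta_0+\eta_0]\subset\Theta$. Suppose that every $f\in\mathcal F_L$ satisfies

$$
\max_{[\theta_0,\theta_0+\eta_0]\times\Lambda}|\partial_\theta f(U(\theta,\lambda))|\le K\max_{\lambda\in\Lambda}|f(U(\theta_0,\lambda))|. \tag{10}
$$

Then $\mathcal R_{N,L}\ge\frac12\min\{\eta_0,1/K\}$ for every $N$.

*Proof.* Put $\eta=\min\{\eta_0,1/K\}$, and let $\rho(\theta,\lambda)$ be the projector onto $\Psi(U(\theta,\lambda))$. We claim that the convex hulls of $\rho(\theta_0,\Lambda)$ and $\rho(\theta_0+\eta,\Lambda)$ intersect.

Otherwise, separation gives $f\in\mathcal F_L$ that is nonnegative on the first set and negative on the second. Let its maximum $M$ on the first set be attained at $\lambda$. Then (10) gives $f(U(\theta_0+\eta,\lambda))\ge M-\eta KM\ge0$, a contradiction.

There are consequently two drift laws with the same mean of $\rho$, one at each value of $\theta$. The outcome probabilities of any protocol are multilinear in the matrices $\rho(\theta,\lambda_b)$. With independent drift from these two laws, the outcomes have identical distributions. The error under one of the laws is at least $\eta/2$. ∎

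**Proof of Theorem 3(1).** Apply Lemma 9 to $\mathcal F_L$, with the values on $S_\theta$ as constraints and the $\theta$-derivatives as the functionals $s_\lambda$. Since $L<k$, the second alternative holds. Near an interior point $\theta_0$ of maximal rank, each $\partial_\theta\rho(\theta,\lambda)$ therefore lies in

$$
E_\theta=\operatorname{span}\{\rho(\theta,\lambda'):\lambda'\in\mathcal M\}.
$$

A local basis $\rho(\theta,\lambda_i)$ then satisfies a linear differential equation with continuous coefficients. Hence $E_\theta$ is constant near $\theta_0$.

If the right side of (10) is zero, then $f$ annihilates $E_{\theta_0}$ by analyticity. It thus annihilates all nearby $E_\theta$, so the left side is zero for a fixed small $\eta_0$. Both sides are seminorms on a finite-dimensional space, and so (10) holds for some finite $K$. Lemma 15 applies. ∎

This completes Theorem 3. Corollary 4 follows from parts 1 and 4 and from (1).

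## 6 Calibration of transition probabilities and FsimGate phases

**Proof of Corollary 6(a).** The gates with $|U_{00}|=\cos\theta$ form the analytic family $Ae^{i\theta X}A'$. Here $X$ acts on the first two levels, and $A,A'$ range over the connected group $\mathrm S(\mathrm U(1)\times\mathrm U(D-1))$.

The polynomial $f_\tau=\cos^2\tau-|U_{00}|^2\in\mathcal F_1$ is a relation. On the whole box, $f_\tau/(\theta-\tau)$ lies between two positive constants. Propositions 12 and 13 give error $O(N^{-1/2})$ for $L\ge1$ and $O(1/N)$ for $L\ge D$.

For the lower bound it suffices to show $\ell\ge D$. Put $x=\cos^2\theta\in(0,1)$, and let $p\in\mathcal P_L$ vanish on $S_\theta$. By homogeneity, $p$ vanishes on the smooth real hypersurface $\{|U_{00}|^2=x\}$ of $\mathrm U(D)$. Since $\mathrm U(D)$ is a real form of $\mathrm{GL}_D(\mathbb C)$, it also vanishes on an open part of the complex hypersurface

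$$
V_{00}(\operatorname{adj}V)_{00}-x\det V=0 .
$$

The left side is $-x$ times the determinant of the matrix obtained from $V$ by multiplying $V_{00}$ by $-(1-x)/x$. It is therefore irreducible of degree $D$, and it divides $p$. Thus $p=0$ if $L<D$. ∎

**Proof of Corollary 6(b).** The first claim is part (a), in view of (3). For a block-parallel protocol, the matrix elements of (8) are homogeneous polynomials of degree $L$ in $W$. Take these polynomials as $\mathcal J$ in Lemma 14.

For $U,V\in S_\theta$, the matrix $W$ ranges over

$$
e^{i\alpha_1Z}e^{-i\theta X}e^{i\alpha_2Z}e^{i\theta X}e^{i\alpha_3Z}.
$$

Its off-diagonal modulus is $|\sin2\theta\sin\alpha_2|$, so these matrices cover a nonempty open subset of $\mathrm{SU}(2)$. A kernel in $\mathcal J$ that vanishes on $S_\theta\times S_\theta$ is therefore zero, and Lemma 14 applies. ∎

**Proof of Corollary 6(c).** The family is $U_{\rm Fsim}(\vartheta,\theta-\alpha\chi,\chi)$, with nuisance $(\vartheta,\chi)\in(0,\pi/2)\times\mathbb R$. On $S_\theta$, the monomials of degree $L$ are nonzero multiples of

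$$
\cos^a\vartheta\,\sin^{L-a}\vartheta\;e^{i(l-\alpha j)\chi},
$$

where $j\in\{-a,-a+2,\dots,a\}$ and $l\in\{-(L-a),-(L-a)+2,\dots,L-a\}$.

These functions are linearly independent unless two of them have the same $a$ and the same $l-\alpha j$. Such a coincidence requires $\alpha=u/v$ to be rational. The difference of the two pairs $(j,l)$ is then a nonzero multiple of $(2v,2u)$. This forces $a\ge v$ and $L-a\ge u$, so $L\ge u+v$.

Conversely,

$$
\operatorname{Im}\big(e^{-iv\tau}U_{11}^v(iU_{01})^u\big)=\cos^v\vartheta\,\sin^u\vartheta\,\sin(v(\theta-\tau))
$$

is a relation of degree $u+v$. Theorem 5 gives $L_\star=u+v$. ∎

## 7 Calibration of an exchange coupling

We now prove Theorem 7. Constants in this section depend only on the box. Write

$$
U=a\mathbb 1-i(bX+b'Z),\qquad a=\cos r,\quad b=\frac{\theta\sin r}r,\quad b'=\frac{\lambda\sin r}r,
$$

where $r=\sqrt{\theta^2+\lambda^2}\le1$.

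### 7.1 Lower bound

Let $f\in\mathcal F_L$, $d=2L$ and $M=\max_\Lambda|f(U(\theta_1,\lambda))|$. Using $b'^2=1-a^2-b^2$, write $f=P(a,b)+b'Q(a,b)$ on the family, with $\deg P,\deg Q\le d$.

The coordinates $a,b$ are even in $\lambda$, and $b'$ is odd. Hence $|P|,|Q|\le CM$ for $\theta=\theta_1$ and $\lambda\in[\Delta/2,\Delta]$. On this set, $r$ ranges over a fixed interval in $(0,1]$.

Expand $P=\sum_lb^lP_l(a)$. Then

$$
r^dP=\sum_{l=0}^dr^{d-l}(\theta_1\sin r)^lP_l(\cos r).
$$

By Lemma 17 in the appendix, each trigonometric polynomial $(\theta_1\sin r)^lP_l(\cos r)$ is bounded on the real line by $e^{Cd^2\log d}M$. The same bound, with a larger $C$, holds for $P_l$ on $[-1/2,1/2]$ and hence for its coefficients. The argument applies equally to $Q$.

Differentiating $P+b'Q$ now proves (10) on the whole box, with $K=e^{CL^2\log L}$. Lemma 15 and the bound $c/N$ give the left side of (2).

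The value $\theta_1$ can be any sufficiently small positive number in this argument. The slope of any proposed relation therefore vanishes on an open set, and hence identically. Thus $\theta$ is transcendental.

### 7.2 An approximate relation

For an integer $m$, define

$$
h(\zeta)=\prod_{j=1,3,\dots,2m+1}\Big(1-\frac{\zeta^2}{j^2}\Big),\qquad \Xi(\zeta)=\big((1-\zeta^2)h(\zeta)\big)^{-m}.
$$

For odd $j$ with $|j|\le2m+1$, let

$$
R_j(y)=\operatorname{Res}_{\zeta=j}\,e^{i(\zeta-j)y}\,\Xi(\zeta),\qquad G(y,x)=\frac i2\sum_jR_j(y)e^{ijx}.
$$

Each $R_j$ is a polynomial of degree less than $2m$.

**Lemma 16.** For all sufficiently large $m$, the following statements hold.

1. $G$ is a real linear combination, with coefficients $O(1)$, of $y^l\sin jx$ with $l$ even and $y^l\cos jx$ with $l$ odd. Here $0\le l<2m$, and $j$ is odd with $1\le j\le2m+1$.
2. For real $|y|\le2$, we have $|G(y,y)|\le m^2e^{2m^2}m^{-m^2}$.
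3. For real $|y|\le2$ and $|x-y|\le1$, we have $cm^{-1/2}\le\partial_xG(y,x)\le C$.

*Proof.* Evenness of $\Xi$ gives $R_{-j}(y)=-R_j(-y)$. The coefficient of $y^l$ in $R_j$ is $i^l$ times a real number. These facts give the form stated in part 1.

To bound the residues, note that $h$ is a partial product of $\cos(\pi\zeta/2)$. Let $j\ge3$ and $|\zeta-j|=1$. For every omitted index $J$, the number $\zeta^2/J^2$ has modulus below $1$ and argument of magnitude below $\pi/3$. Thus $|1-\zeta^2/J^2|\le1$, and

$$
|h(\zeta)|\ge\Big|\sin\frac{\pi(\zeta-j)}2\Big|\ge\frac\pi2\prod_{l\ge1}\Big(1-\frac1{4l^2}\Big)=1 .
$$

Also $|1-\zeta^2|\ge j(j-2)$ on this circle. For complex $y$ we obtain

$$
|R_{\pm j}(y)|\le e^{|y|}\big(j(j-2)\big)^{-m},\qquad j\ge3. \tag{11}
$$

On $|\zeta|=2$ we have $|h(\zeta)|\ge|h(2)|\ge1$, so $|\Xi(\zeta)|\le3^{-m}$. Integrate $e^{i\zeta y}\Xi(\zeta)$ around the right and left half-discs of radius $2$. For complex $|y|\le2$, this gives

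$$
e^{\pm iy}R_{\pm1}(y)=\mp\Gamma(y)+O(3^{-m}),\qquad
\Gamma(y)=\frac1{2\pi}\int_{-2}^2\cosh(ty)\,\Xi(it)\,dt. \tag{12}
$$

For real $t$ we have $e^{-3mt^2}\le\Xi(it)\le1$. Hence $|\Gamma|\le C$ on the disc $|y|\le2$, and $\Gamma(y)\ge cm^{-1/2}$ for real $y$ in it. Cauchy's estimate, applied to (11) and (12), bounds the coefficients in part 1. For real $x$ and $y$, the same equations give

$$
\partial_xG(y,x)=\Gamma(y)\cos(x-y)+O(3^{-m}),
$$

which proves part 3.

Finally, the residue theorem gives

$$
G(y,y)=\frac1{4\pi}\oint_{|\zeta|=m^2}e^{i\zeta y}\,\Xi(\zeta)\,d\zeta .
$$

The function $1/\Xi$ is a product of $m(m+2)$ quadratic factors. For large $m$, each has modulus at least $m$ on this circle. This proves part 2. ∎

### 7.3 Upper bound

For $\tau\in\Theta$, define

$$
f_\tau=b^{2m}\sin r\;G\Big(\frac{\tau\sin r}b,\ r\Big).
$$

By Lemma 16(1), this is a linear combination of the polynomials

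$$
\tau^lb^{2m-l}(1-a^2)^{l/2+1}\,\mathsf U_{j-1}(a)\quad(l\text{ even}),\qquad
\tau^lb^{2m-l}(1-a^2)^{(l+1)/2}\,\mathsf T_j(a)\quad(l\text{ odd}),
$$

where $\mathsf T$ and $\mathsf U$ denote Chebyshev polynomials. Every monomial has even degree at most $4m+2$ in the real linear coordinates $a,b$ of $\mathrm{SU}(2)$. After homogenizing with $\det U=1$, we obtain $f_\tau\in\mathcal F_{2m+1}$. Its coefficients have absolute sum $e^{O(m)}$.

On the gate $U(\theta,\lambda)$, the first argument of $G$ is $y=r\tau/\theta\le2$. Moreover, $r-y=r(\theta-\tau)/\theta$ has magnitude at most $1$. Lemma 16(3) and the mean value theorem give

$$
f_\tau(U(\theta,\lambda))=b^{2m}\sin r\,\big(G(y,y)+\xi\,(\theta-\tau)\big),\qquad cm^{-1/2}\le\xi\le C .
$$

The prefactor $b^{2m}\sin r$ lies in $[e^{-Cm},1]$.

Apply Proposition 12 to $f_\tau$ with $\epsilon=e^{-Cm}$ and $C$ sufficiently large. This uses $4m+2$ gates. The resulting multiplier satisfies Proposition 13(b) with

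$$
\gamma=e^{-O(m)},\qquad \beta=C\sqrt m\max_{|y|\le2}|G(y,y)|\le e^{-cm^2\log m}.
$$

Taking $m=\lfloor(L-2)/4\rfloor$ proves the right side of (2) for large $L$. Enlarging the constants covers bounded $L$.

For the last claims of Theorem 7, split each block into sub-blocks of length $L'=\lceil C'\sqrt{\log N/\log\log N}\rceil$. This retains at least half of the uses. We have $e^{CL'}=N^{o(1)}$, and $e^{-cL'^2\log L'}\le1/N$ if $C'$ is large enough. Hence $\mathcal R_{N,L}=N^{-1+o(1)}$. For $c'$ small enough and $2\le L\le c'\sqrt{\log N/\log\log N}$, the left side of (2) exceeds $N^{-1/2}$ for large $N$. ∎

## Appendix A. Lower bounding exponential polynomials

**Lemma 17.** Let $I_0\subset[0,1]$ be an interval of positive length, let $d\ge2$, and let

$$
E(r)=\sum_{l=0}^d\sum_{|j|\le d}e_{lj}\,r^le^{ijr}.
$$

Then $\max|e_{lj}|\le e^{Cd^2\log d}\max_{I_0}|E|$, where $C$ depends only on $I_0$.

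*Proof.* Translating the variable changes the coefficient norm by a factor at most $C^d$. We may thus center $I_0$ at zero and normalize $\max|e_{lj}|=1$. Put $\nu=(d+1)(2d+1)$ and $\mu=\max_{s<\nu}|E^{(s)}(0)|$. For large $|\zeta|$,

$$
\sum_{s\ge0}\frac{E^{(s)}(0)}{\zeta^{s+1}}=\sum_{l,j}\frac{l!\,e_{lj}}{(\zeta-ij)^{l+1}}=\frac{Q(\zeta)}{\Pi(\zeta)},\qquad\Pi(\zeta)=\prod_{|j|\le d}(\zeta-ij)^{d+1}.
$$

The polynomial $Q$ is the polynomial part of $\Pi$ times the series. Its coefficients are therefore at most $(d+1)^\nu\mu$ in modulus. On each circle $|\zeta-ij|=1/2$ we have $|\Pi|\ge2^{-\nu}$. Recovering $l!\,e_{lj}$ by Cauchy's formula gives $1\le d^{C_1\nu}\mu$ for an absolute constant $C_1$.

On the complex disc $|r|\le d$ we have $|E|\le e^{4d^2}$. For a positive integer $K$, the Taylor polynomial of degree $K\nu$ thus approximates $E$ on $I_0$ within $e^{4d^2}d^{-K\nu}$. The coefficients of a polynomial of degree $K\nu$ are at most $C_2^{K\nu}$ times its maximum on $I_0$. Consequently,

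$$
1\le d^{C_1\nu}\,\nu!\,C_2^{K\nu}\Big(\max_{I_0}|E|+e^{4d^2}d^{-K\nu}\Big).
$$

Fix $K$ such that $d^{C_1\nu}\nu!\le d^{(K-1)\nu}$ for all $d\ge2$. For large $d$, the second term on the right contributes at most $1/2$, and the claim follows. For the remaining finitely many $d$, it follows from linear independence of the functions $r^le^{ijr}$. ∎
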